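# How Long Does Implicit Invariance Last? A Sharp Critical Batch Size for Multi-Environment Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Gu and Fang showed that SGD with single-environment batches recovers an invariant low-rank $d\times d$ matrix, using batches of size nearly linear in $d$ and stopping after $O(\log d)$ steps. We ask what happens if training continues. With fresh Gaussian batches of that size, we prove that the iterates diverge after only polylogarithmically many steps. We then locate the exact boundary. For step size $\eta$ and spurious signals of root-mean-square Frobenius norm $\sigma$, the critical batch size is $\eta\sigma d^{3/2}/\sqrt{32}$. Below it SGD diverges. Above it SGD stays bounded for a stretched-exponential time, and its mean squared error has a closed form. For narrower models, the threshold grows with the width up to width $d/4$ and is constant afterwards. The same law holds for pooled SGD, whose small-batch behavior was left open.

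## 1 Introduction

In multi-environment matrix sensing, environment $e$ produces responses $y=\langle X,A^\star+A^{(e)}\rangle$. The matrix $A^\star$ is invariant and $A^{(e)}$ is spurious. Xu, Gu and Fang [1] fit an over-parameterized model $UU^\top$ by `HeteroSGD`, which takes each batch from a single environment. With a constant step size, the fluctuations of $A^{(e)}$ suppress the spurious directions. After $\Theta(\log d)$ steps the model is close to $A^\star$. In contrast, `PooledSGD`, which mixes environments within each batch, also fits $\mathbb EA^{(e)}$.

This mechanism leaves the spurious signal unfitted, so the gradient noise never vanishes. The noise cannot be annealed away either, because suppression needs a step size bounded away from zero. *Can the algorithm keep the invariant solution that it finds?*

Fresh samples rule out ordinary overfitting, so one might expect that it can. We show that this requires batches larger by a factor of about $\sqrt d$, because of a feedback loop:

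> *The unfitted spurious signal creates gradient noise. This noise inflates the unused directions of the model, which increases the residual and hence the noise. The cubic term of the gradient can stop this growth only above a critical batch size.*

**Theorem 1 (Main result, informal).** Let $\sigma^2=\mathbb E\|A^{(e)}\|_F^2$ and $m_c=\eta\sigma d^{3/2}/\sqrt{32}$. Run `HeteroSGD` with batch size $m$ and put $\rho=m_c/m$. If $\rho>1$, then $\|U_t\|_F\to\infty$. If $\rho<1$, then over long horizons
$$\frac1T\sum_{t<T}\|U_tU_t^\top-A^\star\|_F^2\approx\sigma^2\,\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}}.$$

The transition is discontinuous: the squared error approaches $\sigma^2$ as $m$ decreases to $m_c$, and is unbounded below $m_c$. Our proofs treat the discrete, finite-batch algorithm directly.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. We put $\overline{\operatorname{tr}}=d^{-1}\operatorname{tr}$ and $\Delta x_t=x_{t+1}-x_t$. Limits are taken as $d\to\infty$. Positive constants $c,C$ may depend on the fixed parameters and may change between lines. The symbol $\operatorname{polylog}$ denotes a quantity bounded by $\log^Cd$.

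## 2 Related Works

**Implicit Invariance Learning.** The closest work is [1], which builds on the early-stopped analysis of Li, Ma and Zhang [2]. Its guarantee concerns time $\Theta(\log d)$, and our results are consistent with it. Appendix B.2 of [1] observes numerically that small-batch `PooledSGD` stays far from both the invariant and the pooled solution, and leaves the analysis open.

**Stability and High-Dimensional Limits of SGD.** Exact thresholds are known for linearized SGD [3]. Linearization cannot detect our threshold, because the unused directions are linearly unstable on both sides of it. Limit theorems such as [4] follow finitely many statistics, whereas our stability proof must control a whole spectrum. For quadratic networks of growing width, [5] analyzes online SGD on the Stiefel manifold by monotone matrix comparisons, and [6] analyzes gradient flow. The covariance that SGD injects outside a teacher subspace is studied in [7]. To our knowledge, none of these works gives the threshold or the error formula proved here.

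**Multiplicative Noise.** Noise-induced collapse and rank deficiency are studied in [8, 9, 10]. Measuring a random matrix product by the growth of volumes is classical [11]. Related matrix diffusions with a prescribed noise level have explicit stationary laws [12], but here the noise level depends on the state. Our spectral coordinate is a variant of Voiculescu's $S$-transform [13], and comparison principles for spectral flows appear in [14].

## 3 Main Results

### 3.1 Problem Formulation

**Data Generating Process.** Call a symmetric random matrix *standard Gaussian* if its entries on and above the diagonal are independent, with law $N(0,1)$ on the diagonal and $N(0,1/2)$ off it. Environments follow a law $\mathcal D$, and $A_e=A^\star+A^{(e)}$ is symmetric. Each step uses $m$ fresh standard Gaussian measurements $X_i$, independent of the environments, with responses $y_i=\langle X_i,A_{e_i}\rangle$.

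**Algorithm.** Let $U_0\in\mathbb R^{d\times k}$ satisfy $U_0^\top U_0=\alpha^2I_k$, and write $P_t=U_tU_t^\top$. The update of [1], where $k=d$, is
$$U_{t+1}=G_tU_t,\qquad G_t=I+\frac\eta m\sum_{i=1}^m\big(y_i-\langle X_i,P_t\rangle\big)X_i .$$
At each step, `HeteroSGD` draws one new environment $e_t\sim\mathcal D$ for the whole batch. `PooledSGD` draws an independent environment for each sample.

### 3.2 Assumptions

**Assumption 1 (Signals and Model).** We have $A^\star=U^\star U^{\star\top}$ and $A^{(e)}=V^\star\Sigma^{(e)}V^{\star\top}$, where $[U^\star,V^\star]$ has orthonormal columns. The matrix $\Sigma^{(e)}$ is not almost surely constant. For some $M\ge1$, we have $\|\Sigma^{(e)}\|\le M$ and $0<\eta\le1/(8M)$. The ranks, the law of $\Sigma^{(e)}$ and $\eta$ do not depend on $d$. Finally, $cd\le k\le d$ and $d^{-C}\le\alpha\le d^{-1/2}$.

**Assumption 2 (Target and Noise Level).**

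- For `HeteroSGD`, $\Sigma^{(e)}$ is diagonal and $\mathbb E\log(1+\eta\Sigma^{(e)}_{ii})<0$ for every $i$. Put $A^\circ=A^\star$ and $\sigma^2=\mathbb E\|\Sigma^{(e)}\|_F^2$.
- For `PooledSGD`, $\mathbb E\Sigma^{(e)}=I$, as in [1, Theorem 3]. Put $A^\circ=\mathbb EA_e$ and $\sigma^2=\mathbb E\|\Sigma^{(e)}-I\|_F^2$.

The logarithmic condition says that heterogeneity suppresses each spurious direction. The step-size condition of [1] implies it, because $\log(1+u)\le u-u^2/4$ for $|u|\le1/8$.

For divergence at small batch sizes, much less is needed.

**Assumption 3 (General Low-Rank Environments).** All $A_e$ have range in a common subspace $\mathcal S$, and $k\ge\sqrt d$. With $a_{\max}=\sup_e\|A_e\|_F$ and $\sigma_0^2=\mathbb E\|A_e-\mathbb EA_e\|_F^2$, each of $\dim\mathcal S$, $a_{\max}$, $1/\sigma_0$, $\eta$, $1/\eta$ and $|\log\alpha|$ is at most $\operatorname{polylog}$.

Assumption 1 implies Assumption 3, with $\mathcal S$ the range of $[U^\star,V^\star]$.

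### 3.3 Convergence Analysis

Define
$$b=\min\Big\{\frac kd,\frac14\Big\},\qquad\lambda=b(1-2b),\qquad m_c=\frac{\eta\sigma}2\sqrt\lambda\,d^{3/2},\qquad\rho=\frac{m_c}m .$$
For $k\ge d/4$, this is the threshold of Theorem 1. We say that the algorithm *diverges* if there is $t_0\le(1+m/d)\operatorname{polylog}$ such that, with probability $1-o(1)$,
$$\|U_t\|_F\ge2^{t-t_0}\quad\text{for all }t\ge t_0 .$$

**Theorem 2 (Main Theorem).** Under Assumptions 1 and 2, the following hold for either algorithm.

1. If $m\ge1$ and $\liminf\rho>1$, the algorithm diverges.
2. Suppose that $\rho\to\rho_0\in(0,1)$ and $\sqrt d\log d\ll T\le\exp(d^{0.01})$. Then $\max_{t\le T}\|P_t\|_F\le C$ with probability $1-o(1)$, and
$$\frac1T\sum_{t<T}\|P_t-A^\circ\|_F^2\ \xrightarrow{\ \mathbb P\ }\ \mathcal E^2:=\sigma^2\,\frac{1-\sqrt{1-\rho_0^2}}{1+\sqrt{1-\rho_0^2}} .$$

Here $\|P_t-A^\circ\|_F^2$ is the mean squared prediction error relative to the target. In the stable case, the proof shows that this error is spread over many small eigenvalues outside $\mathcal S$. An explicit rank truncation would remove it, but SGD does not.

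**Theorem 3 (Small Batches).** Under Assumption 3, both algorithms diverge for every $1\le m\le d^{1.2}$.

Theorem 3 needs neither orthogonality nor diagonal structure. It covers the setting of [1, Theorem 2] with polylogarithmic ranks and fresh Gaussian batches of size $d\operatorname{polylog}$. In that setting, the same run first approaches $A^\star$ and then diverges, both within polylogarithmic time.

Since $m_c$ is proportional to $\eta$, one might try a smaller step on more heterogeneous data. The suppression condition limits what this can achieve.

**Corollary 1 (The Price of Invariance).** Consider `HeteroSGD` in Theorem 2(2), with $k\ge d/4$ and $\bar\Sigma=\mathbb E\Sigma^{(e)}\succeq0$. For every admissible step size and environment law,
$$\mathcal E>0.15\,\operatorname{tr}(\bar\Sigma)\,\lim\frac{d^{3/2}}m .$$
In particular, if $m\le0.15\,d^{3/2}$, then $\mathcal E$ exceeds the bias $\|\bar\Sigma\|_F$ of the pooled population solution.

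*Proof.* For $|u|\le1/8$ we have $\log(1+u)\ge u-\frac47u^2$. Assumption 2 therefore gives $\eta\sigma^2>\frac74\operatorname{tr}\bar\Sigma$. Now use $\mathcal E\ge\sigma\rho_0/2$ and $7/(8\sqrt{32})>0.15$. ∎

## 4 Proof Sketch

Let $\Pi$ project onto $\mathcal S^\perp$. Following [1], split the iterate into
$$R_t=U_t^\top U^\star,\qquad Q_t=U_t^\top V^\star,\qquad E_t=\Pi U_t .$$
Our main object is $H_t=E_tE_t^\top$. Put
$$\epsilon=\frac{\eta^2\sigma^2d}{2m},\qquad x_t=\frac{\eta d}{2m}\operatorname{tr}H_t,\qquad f_t=\frac{\|H_t\|_F^2}{\sigma^2},\qquad a=\frac\lambda{\rho^2}.$$
Then $\eta\,\overline{\operatorname{tr}}H_t=\epsilon ax_t$.

Let $A_t=A_{e_t}$ for `HeteroSGD` and $A_t=\mathbb EA_e$ for `PooledSGD`. Define the normalized loss and its signal part by
$$L_t=\frac{\|A_t-P_t\|_F^2}{\sigma^2},\qquad s_t=\frac{\|A_t-(I-\Pi)P_t(I-\Pi)\|_F^2}{\sigma^2},$$
adding $1$ to both for `PooledSGD`. Finally, let $v_t$ be $d^{-1}$ times the log-determinant of the Gram matrix of the first $\lfloor bd\rfloor$ columns of $U_t$.

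To leading order, $L=s+f$ and
$$\Delta x\approx\epsilon\,[2s-(2-x)L],\qquad\Delta v\gtrsim\epsilon\lambda\,[L-2x/\rho^2].$$
Noise expands the volume of $\kappa d$ columns at a rate proportional to $\kappa(1-2\kappa)$. This rate is largest at $\kappa=1/4$, which explains the definition of $b$.

The signal block equilibrates quickly, and $s$ averages to $1$. A steady state therefore needs $L=2/(2-x)$ and $L\le2x/\rho^2$. Together these give $x(2-x)\ge\rho^2$, which is impossible for $\rho>1$. The potential $v/\lambda+x^2/2$ turns this observation into a proof of divergence.

For $\rho<1$, we must show that $x_t$ does not overshoot the smaller root of $x(2-x)=\rho^2$. The moment equations do not close. We instead encode the spectrum in a function $\psi_t(\kappa)$, which obeys a discrete Burgers equation:
$$\Delta\log\psi\approx\epsilon\,[L(1-4\kappa)+2\partial_\kappa\psi].$$
A maximum principle then compares $\psi_t$ with a stationary parabola.

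## 5 Conclusions

Batches of nearly linear size suffice to find the invariant signal, but continued training of a wide model is stable only for batches of order $d^{3/2}$. Between these scales, early stopping is necessary even with unlimited fresh data. We have not treated the critical case $\rho\to1$. The exact constant is proved only for Gaussian measurements and under Assumptions 1 and 2.

## A One Step of SGD

We omit the time index when it is clear. Each $G_t$ is almost surely invertible, since its determinant is a nonzero polynomial in the measurements. Thus $U_t$ has rank $k$.

**Lemma 1.** Put $B_i=A_{e_i}-P$. Then $G=I+J+hZ$, where
$$J=\frac\eta m\sum_ig_i(g_i-g_i')B_i,\qquad h^2=\frac{\eta^2}{m^2}\sum_ig_i^2\|B_i\|_F^2 .$$
Given the past and the environments, the $g_i,g_i'$ are independent $N(0,1)$ variables and $Z$ is standard Gaussian.

*Proof.* Let $\hat B_i=B_i/\|B_i\|_F$, or any symmetric matrix of unit norm if $B_i=0$. Set $g_i=\langle X_i,\hat B_i\rangle$ and draw $g_i'$ independently. Then $Z_i=X_i+(g_i'-g_i)\hat B_i$ is standard Gaussian and independent of $g_i$. Moreover,
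$$\langle X_i,B_i\rangle X_i=g_i(g_i-g_i')B_i+g_i\|B_i\|_FZ_i .$$
Sum over $i$, conditionally on the $g_i$. ∎

We write $\nu=h^2d/2$ and $\gamma=d^{0.01}$. The matrices $J$ and $Z$ are dependent, so we combine estimates on them only by union bounds.

**Lemma 2.** Fix matrices $F,F'$, a unit vector $u$ and an orthonormal basis. Each statement below fails with probability at most $\exp(-d^{0.015})$.

- (Z1) $\|Z\|\le2\sqrt d$.
- (Z2) $|\langle Z,F\rangle|\le\gamma\|F\|_F$ and $\|FZF'\|_F\le\|F\|_F\|F'\|_F+\gamma\|F\|\|F'\|$.
- (Z3) $\|FZu\|=\|F\|_F/\sqrt2+O(\gamma\|F\|)$.
- (Z4) For all $D,D'$ that are diagonal in the basis with entries in $[0,1]$, we have $|\operatorname{tr}DZ|\le2d$ and $\operatorname{tr}(DZD'Z)=\frac12\operatorname{tr}D\operatorname{tr}D'+O(d^{3/2})$.

*Proof.* (Z1) is the standard norm bound. (Z2) and (Z3) follow from Gaussian concentration and
$$\mathbb E\|FZF'\|_F^2=\tfrac12\big(\|F\|_F^2\|F'\|_F^2+\|FF'\|_F^2\big).$$
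For (Z4), multilinearity reduces the claim to entries in $\{0,1\}$. Apply Gaussian and Bernstein tail bounds, with a union bound over the at most $4^d$ choices. ∎

We apply these estimates to polynomially many objects per step, each determined by the past. With probability $1-o(1)$, they hold at all steps up to $\exp(d^{0.01})$. We work on this event, and include in it the other concentration bounds stated below.

## B Proof of Theorem 3

This section uses only Assumption 3 and $m\le Cd^{3/2}$.

We first show that noisy steps occur regularly. Two independent environments satisfy $\mathbb E\|A_e-A_{e'}\|_F^2=2\sigma_0^2$. Their distance is therefore at least $\sigma_0$ with probability at least $\sigma_0^2/(4a_{\max}^2)$. Hence, for any $P$,
$$\mathbb P(\|A_e-P\|_F\ge\sigma_0/2)\ge p:=\sigma_0^2/(8a_{\max}^2).$$
The fraction of indices with $\|B_i\|_F\ge\sigma_0/2$ and $|g_i|\ge1/2$ has mean at least $p/2$. It is thus at least $p/4$ with probability at least $p/4$, and then $\nu\ge c\eta^2p\sigma_0^2d/m$. So there is an integer $\Lambda_0=\operatorname{polylog}$ such that, with probability $1-o(1)$, every block of $\Lambda_0$ consecutive steps among the first $d$ contains a step with
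$$\nu\ge\nu_0:=\frac1{\Lambda_0(1+m/d)}.\tag{1}$$

**Lemma 3 (Escape).** There is $\Lambda_1=\operatorname{polylog}$ such that the algorithm diverges in either of the following cases:

- $m\le d^{0.9}$;
- with probability $1-o(1)$, $\operatorname{tr}P_t$ reaches $2\Lambda_1(1+m/d)$ within $(1+m/d)\operatorname{polylog}$ steps.

*Proof.* Let $u$ be a unit eigenvector of $P$. Then $Ju\in\mathcal S+\mathbb Ru$. Project $Gu$ onto $u$ and onto $(\mathcal S+\mathbb Ru)^\perp$. By (Z3),
$$\|Gu\|^2\ge1+2u^\top(J+hZ)u+\nu/2 .$$
Cauchy–Schwarz gives $\|J\|_F\le h\|g-g'\|\le Ch\sqrt{m+\gamma^2}$. Sum over an eigenbasis, weighting by the eigenvalues, and use (Z2). This yields
$$\operatorname{tr}P_{t+1}\ge(1+\nu/2)\operatorname{tr}P-Ch\sqrt{m+\gamma^2}\,\|P\|_F .$$
By Young's inequality,
$$\frac{\operatorname{tr}P_{t+1}}{\operatorname{tr}P}\ge1+\frac\nu4-\frac{C(m+\gamma^2)\|P\|_F^2}{d(\operatorname{tr}P)^2}.$$

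For $m\le d^{0.9}$, the last term is $O(d^{-0.1})$. For larger $m$, we have $\sum g_i^2\ge m/2$ and $\|B_i\|_F\ge\|P\|_F-a_{\max}$. These give
$$\|P\|_F^2\le2a_{\max}^2+8m\nu/(\eta^2d).$$
Choose $\Lambda_1$ large. If $m\le d^{0.9}$ or $\operatorname{tr}P\ge\Lambda_1(1+m/d)$, we obtain
$$\frac{\operatorname{tr}P_{t+1}}{\operatorname{tr}P}\ge1+\frac\nu8-\frac{\nu_0}{100\Lambda_0}.$$
By (1), each block multiplies the trace by at least $1+\nu_0/10$. Within a block the trace falls by at most one percent. It therefore reaches $d^{10}$ within $(1+m/d)\operatorname{polylog}$ steps.

Now suppose that $\theta=\operatorname{tr}P\ge d^{10}$. Take a top eigenvector $u$ and a unit vector $u'\perp\mathcal S+\mathbb Ru$. Then
$$\operatorname{tr}P_{t+1}\ge\frac\theta d\,h^2(u'^\top Zu)^2,\qquad h\ge\frac{\eta|g_1|\theta}{md}.$$
The trace at least quadruples unless $|g_1|\,|u'^\top Zu|\le d^4/\theta$. This exception has probability $O((d^4/\theta)^{1/2})$. Along a quadrupling sequence, these probabilities sum to $O(d^{-3})$. ∎

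*Proof of Theorem 3.* By Lemma 3, we may assume that $d^{0.9}<m\le d^{1.2}$. Consider the steps at which $\operatorname{tr}P\le2\Lambda_1(1+m/d)$. At these steps, both $\nu$ and $\|J\|_*$ are at most $d^{0.2}\operatorname{polylog}$.

Let $j=\lfloor\sqrt d\rfloor$, and let the columns of $O$ be an orthonormal basis for the span of the first $j$ columns of $U$. One step multiplies their Gram determinant by $\det(O^\top G^2O)$.

Project $GO$ onto the orthogonal complement of $\mathcal S+\operatorname{col}O+\operatorname{col}(PO)$. The result is $h$ times a matrix with $d-O(j)$ rows, $j$ columns and independent $N(0,1/2)$ entries. That matrix has least singular value at least $\sqrt d/2$, except with probability $e^{-cd}$. Consequently,
$$O^\top G^2O\succeq(O^\top GO)^2+\tfrac\nu2I .$$

Write the eigenvalues of $O^\top GO$ as $1+c_i$. By (Z1) in dimension $j$,
$$\frac1j\sum_i|c_i|\le\frac{\|J\|_*}j+2h\sqrt j\le d^{-0.29}+3\sqrt\nu\,d^{-1/4}.$$
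We also have
$$\log\big((1+c_i)^2+\nu/2\big)\ge\log(1+\nu/2)-C|c_i|\log d .$$
This is immediate when $|c_i|\le1/2$ or $\nu\ge1/d$. These cases are exhaustive, because $|c_i|\le Ch(\sqrt m+\sqrt d)=o(1)$ when $\nu<1/d$. Hence
$$\frac1j\log\det(O^\top G^2O)\ge\frac14\min(\nu,1)-d^{-0.28}.$$

By (1), the log Gram determinant divided by $j$ gains at least $\nu_0/8$ per block. It starts at $2\log\alpha$ and is at most $\log\operatorname{tr}P\le\log d$. The trace must therefore exceed $2\Lambda_1(1+m/d)$ within $(1+m/d)\operatorname{polylog}$ steps. Apply Lemma 3. ∎

## C Proof of Theorem 2

By Theorem 3, we may assume that $d^{1.2}\le m\le Cd^{3/2}$. Then $cd^{-1/2}\le\epsilon\le Cd^{-0.2}$ and $a\le C$. Bernstein's inequality gives
$$J=\eta(A_t-\zeta P)+J',\qquad|\zeta-1|+\|J'\|_F\le\frac{C\gamma}{\sqrt m},\qquad\nu=\epsilon L\Big(1+O\Big(\frac\gamma{\sqrt m}\Big)\Big).$$
Here $\zeta=m^{-1}\sum g_i(g_i-g_i')$, and the symmetric matrix $J'$ has range in $\mathcal S$.

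Fix a level $\Lambda=\operatorname{polylog}$ with $\Lambda\ge\log d$. Let $\tau$ be the first time at which $\max(x_t,f_t)>\Lambda$. Lemmas 4–7 concern steps $t<\tau$.

### C.1 Bounds of $E_t$

**Lemma 4.** Up to and including time $\tau$, we have $\|P\|\le2M$ and $\|E\|\le d^{-0.02}$. Consequently, $0\le s\le C$ and $L=s+f+O(d^{-c})$.

*Proof.* The last two assertions follow from the first two, because the off-diagonal blocks of $P$ have bounded rank and norm $O(\|E\|)$.

We prove the first two by induction. They imply that $\|P\|_F,L\le\operatorname{polylog}$, and hence $h\|Z\|\le d^{-0.09}$. The map $u\mapsto u(1-\eta\zeta u^2)$ is increasing on $[0,\sqrt{2M}]$. Therefore
$$\|U_{t+1}\|\le\sqrt{2M}\,(1-2\eta M+\eta M+o(1))\le\sqrt{2M}.$$

With $K=U^\top U$, write
$$E_{t+1}=\tilde E+\Gamma,\qquad\tilde E=E(I-\eta\zeta K),\qquad\Gamma=h\Pi ZU .$$
We have $(1-u)^2\le(1+2u)^{-1}$ on $[0,1]$, and $K\succeq E^\top E$. Thus
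$$\tilde H:=\tilde E\tilde E^\top\preceq H(I+2\eta\zeta H)^{-1}.\tag{2}$$
It follows that $\|E_{t+1}\|\le d^{-0.02}-cd^{-0.06}+Cd^{-0.09}\le d^{-0.02}$. ∎

**Lemma 5.** We have
$$\Delta x=\epsilon\,[Lx-2f+O(d^{-c})]=\epsilon\,[2s-(2-x)L+O(d^{-c})],\tag{3}$$
$$\Delta f\le\epsilon\Big[\Big(2-\frac{4-d^{-c}}x\Big)f^2+C(1+f)(1+x^2)\Big].\tag{4}$$

*Proof.* We use three consequences of Lemma 4:
$$h\le\epsilon d^{-0.24},\qquad\|EK\|_F\le\|E\|\|P\|_F=O(d^{-c}),\qquad\|EU^\top\|_F^2=\sigma^2f+O(d^{-c}).$$
The last two give $\operatorname{tr}\tilde H=\operatorname{tr}H-2\eta\sigma^2f+O(d^{-c})$. Applying (Z3) to the eigenvectors of $P$ gives
$$\|\Gamma\|_F^2=\nu\operatorname{tr}P\,(1+O(d^{-c}))=\eta\sigma^2Lx+O(d^{-c}).$$

Put $F=\Gamma\tilde E^\top$. Both $\operatorname{tr}F$ and $\langle\tilde H,F\rangle$ are polynomials in $\zeta$ of degree at most three. Each coefficient has the form $h\langle Z,F'\rangle$, where $F'$ is determined by the past and $\|F'\|_F\le\operatorname{polylog}$. By (Z2), both quantities are $O(\epsilon d^{-c})$. Since $x=\epsilon\operatorname{tr}H/(\eta\sigma^2)$, this proves (3).

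For (4), expand the squared norm of $H_{t+1}=\tilde H+F+F^\top+\Gamma\Gamma^\top$. By (Z1) and (Z3),
$$\|F\|_F\le\sqrt\nu\,(\|H\|_F+O(d^{-c})),\qquad\|\Gamma\Gamma^\top\|_F\le\epsilon\operatorname{polylog}.$$
By (2) and (Z2),
$$\operatorname{tr}F^2\le\|\tilde E^\top\Gamma\|_F^2=\langle\tilde H,\Gamma\Gamma^\top\rangle\le h^2\|E^\top ZU\|_F^2\le C\epsilon Lx^2+O(\epsilon d^{-c}).$$
Hence
$$\|H_{t+1}\|_F^2\le\|\tilde H\|_F^2+2\epsilon L\|H\|_F^2+C\epsilon Lx^2+O(\epsilon d^{-c}).$$
Finally, (2) and $\|H\|\le d^{-0.04}$ give $\|\tilde H\|_F^2\le\|H\|_F^2-(4-d^{-c})\eta\operatorname{tr}H^3$. Cauchy–Schwarz gives
$$\eta\operatorname{tr}H^3\ge\eta\|H\|_F^4/\operatorname{tr}H=\epsilon\sigma^2f^2/x .$$
Using $L\le f+C$ proves (4). ∎

### C.2 Volume and Spectrum

For $z>0$, define
$$Y=\frac\eta\epsilon P,\qquad D_z=Y(Y+z)^{-1},\qquad n(z)=\overline{\operatorname{tr}}D_z,\qquad w(z)=-zn'(z)=\overline{\operatorname{tr}}\,D_z(I-D_z).$$
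Note that $ax\le\overline{\operatorname{tr}}Y\le ax+O(d^{-c})$.

**Lemma 6.** Uniformly in $z>0$,
$$\Delta v\ge\epsilon\lambda\,[L-2x/\rho^2-O(d^{-c})],\tag{5}$$
$$\Delta n=\epsilon\,[L(1-4n)w-2z(n-w)+O(d^{-c})].\tag{6}$$

*Proof.* Put $W=G^2-I$. Since $\|J\|\le3/8+o(1)$, we have $\|W\|\le0.9$. Since $\|J\|_F\le\operatorname{polylog}$, (Z1) gives
$$\|W-2hZ\|_F=O(d^{-c}\sqrt{\epsilon d}),\qquad\overline{\operatorname{tr}}|W|^3=O(\epsilon d^{-c}).$$
Also, $W-2hZ-h^2Z^2+2\eta P$ has nuclear norm $O(\epsilon d^{1-c})$. For $D,D'$ as in (Z4), it follows that
$$\overline{\operatorname{tr}}(DW)=\epsilon\,[L\,\overline{\operatorname{tr}}D-2\,\overline{\operatorname{tr}}(DY)+O(d^{-c})],$$
$$\overline{\operatorname{tr}}(DWD'W)=\epsilon\,[4L\,\overline{\operatorname{tr}}D\ \overline{\operatorname{tr}}D'+O(d^{-c})].$$

Let $D$ project onto the span of the first $\lfloor bd\rfloor$ columns of $U$. Then
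$$\Delta v=d^{-1}\log\det(I+DWD)=\overline{\operatorname{tr}}(DW)-\tfrac12\overline{\operatorname{tr}}(DWDW)+O(\epsilon d^{-c}).$$
Together with $\overline{\operatorname{tr}}(DY)\le\overline{\operatorname{tr}}Y$, this proves (5).

Next, $\det(z+GYG)=\det(z+Y)\det(I+D_zW)$. Take logarithms and apply $-z\partial_z$. With $D'=D_z(I-D_z)$, we get
$$\Delta n=\overline{\operatorname{tr}}\big[(I+D_zW)^{-1}D'W\big]=\overline{\operatorname{tr}}(D'W)-\overline{\operatorname{tr}}(D_zWD'W)+O(\epsilon d^{-c}).$$
Since $D'Y=zD_z^2$ and $\overline{\operatorname{tr}}D_z^2=n-w$, this proves (6). ∎

We will also use $v_0\ge-C\log d$ and $v_t\le C$.

### C.3 Bounds of $Q_t$ and $R_t$

A *window* consists of $\lfloor d^{0.1}\rfloor$ consecutive times before $\tau$. We write $\operatorname{av}$ for the average over a window. By (3), $x$ varies by $O(d^{-c})$ within a window.

For `PooledSGD`, we merge $V^\star$ into $U^\star$ and take $Q$ to be empty. Then $A_tU^\star=U^\star$ and $A^\circ=U^\star U^{\star\top}$ for both algorithms.

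**Lemma 7.** The following hold uniformly over windows up to time $\exp(d^{0.01})$.

1. $\operatorname{av}\|Q\|^2=o(1)$ and $\operatorname{av}s\ge1-o(1)$.
2. Suppose that $m\ge cd^{3/2}$ and that $x$ exceeds a fixed positive constant on the window. Then $\operatorname{av}\|R^\top R-I\|_F^2=o(1)$ and $\operatorname{av}s=1+o(1)$.

*Proof.* The $i$th column $q_t$ of $Q_t$ satisfies
$$q_{t+1}=\big((1+\eta\Sigma^{(e_t)}_{ii})I-\eta\zeta K\big)q_t+o(1).$$
The matrix here has eigenvalues in $[0,1+\eta\Sigma_{ii}^{(e_t)}]$. For each fixed $l$, therefore,
$$\|q_t\|\le\sqrt{2M}\,\min\Big\{1,\prod_{u=t-l}^{t-1}(1+\eta\Sigma_{ii}^{(e_u)})\Big\}+o(1).$$
By Assumption 2 and the law of large numbers, the mean of the minimum tends to zero as $l\to\infty$. Hoeffding's inequality on each residue class modulo $l$ gives $\operatorname{av}\|Q\|^2=o(1)$. Applying it also to $\|\Sigma^{(e_t)}\|_F^2$ gives
$$\operatorname{av}s=1+\sigma^{-2}\operatorname{av}\|R^\top R-I\|_F^2+o(1).$$
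For `PooledSGD`, this identity is immediate. For any fixed tolerance, the failure probability is $\exp(-cd^{0.1})$ per window. This proves part 1.

For part 2, let $\Pi_1$ project onto the span of the columns of $R$, $Q$ and $KR$. This space has bounded dimension. By (Z2),
$$\Pi_1R_{t+1}=\tilde R+O(d^{-0.7}),\qquad\tilde R=((1+\eta)I-\eta K)R .$$
The other component of $R_{t+1}$ is $h(I-\Pi_1)U^\top ZU^\star$. Since $\operatorname{tr}P\ge c\sqrt d$, (Z3) and polarization show that its Gram matrix is $\frac12h^2\operatorname{tr}P\,(I+o(1))$. In particular, its norm is $o(1)$.

Put $N=QQ^\top+E^\top E$ and $F=(1+\eta)I-\eta RR^\top\succeq\frac34I$. Then $\tilde R=(I-\eta NF^{-1})FR$ and $\|\eta NF^{-1}\|\le1/3$. Thus each singular value $\omega$ of $R$ corresponds to a singular value $\omega(1+\eta-\eta\omega^2)e^{O(\|N\|)}$ of $\tilde R$. The cubic here is increasing on $[0,\sqrt{2M}]$ and fixes $1$.

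Let $\omega_t=\min\{1,\sigma_{\min}(R_t)\}$. If $\omega_t\le1/2$, then $L\ge c$, and the Gaussian component gives $\omega_{t+1}\ge cd^{-1/2}$. Otherwise $\tilde R$ gives $\omega_{t+1}\ge c$. After the first step of the window, the error $O(d^{-0.7})$ is therefore $o(\omega_t)$, and
$$\Delta\log\omega_t\ge\log\big(1+\eta(1-\omega_t^2)\big)-C\|N_t\|-o(1).$$
Sum over the window. The left side totals $O(\log d)$ and $\operatorname{av}\|N\|=o(1)$, so $\operatorname{av}(1-\omega_t^2)=o(1)$.

Similarly, $\bar\omega_t=\max\{1,\|R_t\|\}$ satisfies
$$\Delta\log\bar\omega_t\le-\eta(\bar\omega_t^2-1)+C\|N_t\|+o(1).$$
Summing gives $\operatorname{av}(\bar\omega_t^2-1)=o(1)$, which proves part 2. ∎

### C.4 Analysis Below the Threshold

*Proof of Theorem 2(1).* Let $\chi=\max\{\Lambda_1,\log d\}$, $\Lambda=\chi^9$ and $T_1=\lceil\chi^3/\epsilon\rceil$. If $x_t>\chi$, then $\operatorname{tr}P_t\ge2\Lambda_1(1+m/d)$. By Lemma 3, it suffices to show that this happens by time $T_1$. Suppose instead that $x_t\le\chi$ for all $t\le T_1$.

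We first prove that $\tau>T_1$. Summing (5) over $t<\min(\tau,T_1)$ gives $\epsilon\sum L_t\le C\chi^4$. So at most $C/(\epsilon\chi^2)$ of these steps have $f_t\ge\chi^6$.

Define $\phi$ by $\phi(0)=0$ and $\phi'(x)=\min\{1,2/x\}$. At steps with $f\ge\chi^6$, equations (3) and (4) give
$$\Delta\big(\log f-\phi(x)\big)\le\epsilon f\Big[(x-2)\Big(\frac2x-\phi'(x)\Big)+\frac{d^{-c}}x\Big]+C\epsilon\chi^2\le C\epsilon\chi^2 .$$
For the last inequality, the first term in the bracket is always nonpositive, and is at most $-1/x$ when $x\le1$.

Thus $\log f-\phi(x)$ gains only $O(1)$ during an excursion of $f$ above $\chi^6$. By (4), each excursion starts below $2\chi^6$. Since $1\le e^{\phi(x)}\le C\chi^2$, we get $f_t\le C\chi^8<\Lambda$ up to time $\min(\tau,T_1)$. Hence $\tau>T_1$.

Now put $\Psi=v/\lambda+x^2/2$. By (3), (5) and $L\ge s$,
$$\Delta\Psi\ge\epsilon\big[L(1-x)^2+2sx-2x/\rho^2-o(1)\big]\ge\epsilon\big[(s-\rho^{-2})(1+x^2)-o(1)\big].$$
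Sum over windows and use Lemma 7(1). This gives $\Psi_{T_1}-\Psi_0\ge c\chi^3$. But $\Psi_{T_1}-\Psi_0\le C\log d+\chi^2$, a contradiction. ∎

### C.5 Analysis Above the Threshold

Now suppose that $\rho\to\rho_0\in(0,1)$. Then $a$ and $\lambda$ lie between positive constants. Put $x_*=1-\sqrt{1-\rho_0^2}$ and take $\Lambda=\log d$.

While $x\le1$, inequality (4) gives $\Delta f\le\epsilon[-f^2+C(1+f)]$. Since $x_0,f_0=o(1)$, the quantities $f$, $L$, $\|P\|_F$ and $\overline{\operatorname{tr}}Y^2$ are bounded by a constant $C_1$ until $x$ exceeds $1$.

**Lemma 8 (No Overshoot).** Fix $\bar x\in(x_*,1)$. With probability $1-o(1)$, we have $x_t<\bar x$ for all $t\le\exp(d^{0.01})$.

*Proof.* Fix a small constant $\delta>0$, and put $\bar L=2/(2-\bar x)$ and $\kappa_0=\delta^2/C_1$. Suppose that $x$ first reaches $\bar x$ at time $t_2$. Let $t_1<t_2$ be the last earlier time with $x\le\delta^2$. We work on $[t_1,t_2]$, where $\delta^2/2\le x\le1$.

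*Step 1: removing the fluctuations of the loss.* Define
$$\xi_{t_1}=0,\qquad\xi_{t+1}=\big(\xi_t+\epsilon\bar L(s_t-1-\delta)\big)_+,\qquad\ell_t=\log\frac{2-x_t}{2-x_{t_2}}+\xi_t .$$
By Lemma 7(2), the sum of $s_t-1-\delta$ over each complete window is negative. Hence $\xi_t\le C\epsilon d^{0.1}=o(1)$. We therefore have $\ell_t\ge0$ and $\ell_{t_2}=o(1)$. By (3),
$$\Delta\ell_t\ge\epsilon\,[L_t-(1+\delta)\bar L-o(1)].\tag{7}$$

*Step 2: the spectral coordinate.* For $0<\kappa<k/d$, let $z_t(\kappa)$ solve $n_t(z)=\kappa$. Put $\psi_t(\kappa)=\kappa z_t(\kappa)$ and $\psi_t(k/d)=0$. Then $\psi_t\le\overline{\operatorname{tr}}Y_t$. At $z=z_t(\kappa)$, Cauchy–Schwarz gives
$$\frac{z\kappa^2}{\overline{\operatorname{tr}}Y}\le w\le\kappa-\kappa^2,\qquad\text{and hence}\qquad\psi'=z\Big(1-\frac\kappa w\Big)\le-\psi .\tag{8}$$

Since $0\le z(n-w)\le\overline{\operatorname{tr}}Y$, equation (6) gives $\sup_z|\Delta n|=O(\epsilon)$. As a function of $\log z$, each $n_t$ has derivative $-w_t$ and second derivative bounded by $1$. Taylor's formula then gives $\sup_z|\Delta w|=O(\sqrt\epsilon)$.

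Suppose that $\kappa\ge\kappa_0$ and $\psi_{t+1}(\kappa)\ge\delta/2$. Then $z=z_{t+1}(\kappa)$ is bounded, and $w_{t+1}(z)$ is bounded below by (8). Inverting $n_t$ near $z$ gives $\Delta\log\psi_t(\kappa)=\Delta n(z)/w_{t+1}(z)+o(\epsilon)$. By (6) and (8), this is
$$\Delta\log\psi_t(\kappa)=\epsilon\,[L_t(1-4\kappa)+2\psi_{t+1}'(\kappa)+o(1)].\tag{9}$$

*Step 3: the maximum principle.* Put $\beta(\kappa)=\lambda-\kappa(1-2\kappa)+\delta$, which is at least $\delta$ on $[0,b]$. Define
$$\Theta_t=\max_{\kappa_0\le\kappa\le b}\Big\{\log\frac{2\psi_t(\kappa)}{\beta(\kappa)}-(1-4\kappa)\ell_t\Big\}.$$
For small $\delta$, we have $\psi_{t_1}\le a\delta^2+o(1)\le\delta/2$, so $\Theta_{t_1}\le0$.

Suppose that $e^{\Theta_{t+1}}>(1+2\delta)\bar L$, and let $\kappa$ be a maximizer at time $t+1$. Then $\psi_{t+1}(\kappa)\ge\delta/2$. We claim that
$$-2\psi'_{t+1}(\kappa)\ge(1-4\kappa)(1+2\delta)\bar L .\tag{10}$$
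If $\kappa<b$, maximality gives
$$\frac{\psi_{t+1}'}{\psi_{t+1}}+\frac{1-4\kappa}\beta+4\ell_{t+1}\le0 .$$
This implies (10), since $\ell_{t+1}\ge0$ and $2\psi_{t+1}/\beta\ge e^{\Theta_{t+1}}$. If $\kappa=b$, positivity of $\psi_{t+1}(b)$ forces $b=1/4$. Then (10) follows from (8).

Combining (7)–(10), we obtain
$$\Theta_{t+1}-\Theta_t\le\epsilon\big[(1-4\kappa)(1+\delta)\bar L+2\psi_{t+1}'+o(1)\big]\le\epsilon\Big[\frac{2\delta}{1+2\delta}\psi_{t+1}'+o(1)\Big]<0 .$$
By induction, $e^{\Theta_t}\le(1+2\delta)\bar L$ throughout $[t_1,t_2]$.

*Step 4: the contradiction.* At time $t_2$, every $z\ge C_1/\delta$ satisfies
$$zn(z)\ge\overline{\operatorname{tr}}Y-\overline{\operatorname{tr}}Y^2/z\ge a\bar x-\delta\ge\delta .$$
Thus $n(C_1/\delta)\ge\kappa_0$, so $z_{t_2}(\kappa_0)\ge C_1/\delta$ and $\psi_{t_2}(\kappa_0)\ge a\bar x-\delta$. Step 3 now gives
$$2(a\bar x-\delta)\le(\lambda+\delta)(1+2\delta)\bar L+o(1).$$
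Since $a=\lambda/\rho^2$, this says that $\bar x(2-\bar x)\le\rho_0^2+O(\delta)+o(1)$. For small $\delta$, it contradicts $\bar x\in(x_*,1)$. ∎

*Proof of Theorem 2(2).* Lemma 8 gives $\max_{t\le T}x_t\le x_*+o(1)$ in probability, and hence the bound on $\|P_t\|_F$. By (3) and (5),
$$\Delta\big(v/\lambda-\log(2-x)\big)\ge2\epsilon\Big[\frac s{2-x}-\frac x{\rho^2}-o(1)\Big].$$
The left side sums to at most $C\log d=o(\epsilon T)$. Lemma 7(1) therefore gives
$$\frac1T\sum_{t<T}\Big[\frac1{2-x_t}-\frac{x_t}{\rho_0^2}\Big]\le o(1).$$
The bracket is continuous in $x_t$, positive on $[0,x_*)$ and zero at $x_*$. Hence $T^{-1}\sum_{t<T}|x_t-x_*|\to0$.

Consequently, Lemma 7(2) applies to all but a vanishing fraction of the windows. The time average of $s_t$ tends to $1$. The time average of $\|P_t-A^\circ\|_F^2-\sigma^2f_t$ tends to $0$.

Finally, write (3) as $\Delta x=\epsilon[sx-(2-x)f+o(1)]$ and sum over $t<T$. Since $\epsilon T\to\infty$,
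$$\frac1T\sum_{t<T}f_t\ \longrightarrow\ \frac{x_*}{2-x_*}=\frac{1-\sqrt{1-\rho_0^2}}{1+\sqrt{1-\rho_0^2}} .$$
This completes the proof. ∎
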